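# Relaxed Subgradient Projectors of Smooth Convex Functions: Polylogarithmic Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterating the subgradient projector of a convex function solves the associated feasibility problem, but slowly when no constraint qualification holds. With a constant relaxation parameter, order $1/\varepsilon$ steps may be needed to reach residual $\varepsilon$, even for quadratics in the plane. We show that, in fixed dimension, the choice of relaxation parameters alone removes this slowness. We construct a deterministic rule which reads only the dimension, function values and gradient norms. For every convex function on $\mathbb R^n$ with locally Hölder continuous gradient and nonempty zero level set, it produces an iterate of residual at most $\varepsilon$ within $O\big((\log(1/\varepsilon))^{cn}\big)$ steps, where $c$ is an absolute constant. No Slater point, error bound or growth condition is assumed. We obtain similar bounds for extrapolated parallel projections onto intersecting closed convex sets, for gradient descent, and for the relaxed proximal point method. The constants are large, and the result fails for nonsmooth functions.

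**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 47H09, 65K05, 90C60.

**Keywords:** Convex feasibility problem, gradient flow, iteration complexity, Moreau envelope, Polyak step size, relaxation parameter, subgradient projector.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $\operatorname{lev}_0f:=\{x\mid f(x)\le0\}\ne\emptyset$. Its subgradient projector, which goes back to Polyak [18], is

$$G_f(x):=\begin{cases}x-\dfrac{f(x)}{\|\nabla f(x)\|^2}\nabla f(x)&\text{if }f(x)>0,\\ x&\text{otherwise.}\end{cases}$$

One seeks a point of $\operatorname{lev}_0f$ by the relaxed iteration

$$x_{k+1}=x_k+\lambda_k\big(G_f(x_k)-x_k\big).\tag{1}$$

Bauschke, Wang, Wang and Xu [4] developed a general theory of these operators. They showed that relaxing the subgradient projector of a nonnegative function amounts to taking a power of the function [4, Theorem 3.9]. They also showed that a composition of subgradient projectors of convex functions need not belong to the same class [4, Theorem 10.5]. This raises the question of how much can be gained by composing different relaxations of one projector. A single relaxation gains little: for each constant $\lambda_k\equiv\lambda\in(0,2]$, planar quadratics can require order $1/\varepsilon$ steps to reach $f\le\varepsilon$ [12, Theorem 3.2].

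Our aim is to show that, in fixed dimension, the gain is superpolynomial. Suppose that $\nabla f$ is locally Hölder continuous. Theorem 6.2 gives a rule for $\lambda_k\in(0,1/2]$ under which $(x_k)$ converges to a point of $\operatorname{lev}_0f$ and

$$\min_{i\le k}f(x_i)\le A\exp\big(-b\,k^{1/(cn)}\big).$$

Here $c$ is absolute, and $A,b>0$ depend on the problem. The rule uses only $n$ and the numbers $f(x_i)$ and $\|\nabla f(x_i)\|$ for $i\le k$. It uses no momentum, makes no evaluation away from the iterates, and never jumps back to a stored point.

The closest earlier work is by Davis, Drusvyatskiy and Jiang [9]. They interlace short gradient steps with Polyak steps and obtain local, nearly linear convergence under fourth-order growth and a constant rank condition. Davis and Drusvyatskiy [8] give a short proof for convex functions with fourth-order growth. Kelner et al. [14] nest long and short steps recursively for sums of smooth strongly convex functions on orthogonal subspaces. These results have far better exponents than ours, and [9] allows nonconvex functions, but each needs its structural hypothesis.

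Random step sizes give the accelerated rate for separable strongly convex functions [2]. For general smooth convex functions, long steps improve the power of $1/\varepsilon$ [1, 11], as do recent adaptive and randomized schedules [20, 21]. The latter bounds are dimension-free and hence necessarily polynomial. Cutting plane methods have logarithmic complexity in fixed dimension [15], but they do not move along gradients. Our constants are too large to compete with them. The result concerns what the iteration (1) can achieve.

The rule is recursive. It takes slowly growing steps, and whenever a step makes the gradient too large, it calls itself to repair the damage. Nested steps appear in [14] and in the telescopic integrators of Gear and Kevrekidis [10]. Growing the step from a tiny initial value appears in [13]. The new ingredient is a bound on the depth of the recursion: the displacements made at every second level form pairwise almost obtuse angles, so the depth is at most $4n+1$.

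Part I, consisting of Sections 2–5, constructs and analyzes the recursion. Part II applies it to subgradient projectors in Section 6, treats unknown optimal values and Moreau envelopes in Section 7, and discusses the assumptions in Section 8.

We write $\mathbf B(x,r)$ for a closed ball, $d_C$ and $P_C$ for the distance to and the projection onto a set $C$, and $f_+:=\max\{f,0\}$. The letter $c$ denotes an absolute constant which may change between statements.

# Part I. A recursive choice of step sizes

Throughout Part I, $\varphi:\mathbb R^n\to\mathbb R$ is convex, differentiable and has a minimizer. A *step of size* $s_k>0$ is the update $x_{k+1}=x_k-s_kg_k$, where $g_k:=\nabla\varphi(x_k)$. For $\alpha\ge0$, let $d_\alpha$ be the distance to the nonempty closed set $\{x\mid\|\nabla\varphi(x)\|\le\alpha\}$.

## 2 Blocks of gradient steps

This section attaches a computable number to a sequence of steps and uses it to compare the steps with the gradient flow.

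**Fact 2.1** (see [6, Chapter III]) *For every $p\in\mathbb R^n$, the equation $\dot u=-\nabla\varphi(u)$, $u(0)=p$, has a unique solution $u(t)=\Phi_tp$ on $[0,+\infty)$, and $t\mapsto\|\nabla\varphi(\Phi_tp)\|$ is nonincreasing.*

The chain rule gives $\frac d{dt}\varphi(\Phi_tp)=-\|\nabla\varphi(\Phi_tp)\|^2$. Convexity gives, for every $y$,

$$\|\Phi_Tp-y\|^2\le\|p-y\|^2-2\int_0^T\big(\varphi(\Phi_tp)-\varphi(y)\big)\,dt,\tag{2}$$

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2s_k\big(\varphi(x_k)-\varphi(y)\big)+s_k^2\|g_k\|^2.\tag{3}$$

**Definition 2.2** *A block is a sequence of consecutive steps, leading from $x_a$ to $x_b$. Its duration and its surplus are*

$$T:=\sum_{k=a}^{b-1}s_k,\qquad S:=\sum_{k=a}^{b-1}\Big(2s_k\big(\varphi(x_k)-\varphi(x_b)\big)-s_k^2\|g_k\|^2\Big).$$

The quotient $S/T^2$ plays the role of a mean squared slope. Inequalities that are stable under concatenation also underlie the composable schedules of [11]. Here $S$ is measured during the iteration.

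If a block is cut into consecutive blocks with durations $T_i$, surpluses $S_i$ and endpoints $w_i$, then

$$S=\sum_i\Big(S_i+2T_i\big(\varphi(w_i)-\varphi(x_b)\big)\Big).\tag{4}$$

**Lemma 2.3** *For every block from $x_a$ to $x_b$, the following hold:*

(i) $\|x_b-y\|^2+2T(\varphi(x_b)-\varphi(y))\le\|x_a-y\|^2-S$ *for every $y$.*

(ii) $S\le\|x_a-x_b\|^2$.

(iii) *If $S\ge0$, then $\varphi(x_b)\le\varphi(x_a)$. A concatenation of blocks with nonnegative surplus has nonnegative surplus.*

(iv) *If $\|\nabla\varphi(p)\|\le\alpha$, then*
$$\|x_b-\Phi_Tp\|^2\le\|x_a-p\|^2-(S-\alpha^2T^2).$$
*Consequently, $d_\alpha(x_b)^2\le d_\alpha(x_a)^2-(S-\alpha^2T^2)$.*

*Proof.* (i). Sum (3).

(ii). Take $y=x_b$ in (i).

(iii). Take $y=x_a$ in (i), and then use (4).

(iv). We have $\varphi(\Phi_tp)\ge\varphi(p)-\alpha^2t$, so (2) yields
$$\|\Phi_Tp-x_b\|^2\le\|p-x_b\|^2+2T\big(\varphi(x_b)-\varphi(p)\big)+\alpha^2T^2.$$
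Now apply (i) with $y=p$. The last assertion follows because $\|\nabla\varphi(\Phi_Tp)\|\le\alpha$. ■

**Lemma 2.4** *For every step and every $p$, we have $\|x_{k+1}-\Phi_{s_k}p\|^2\le\|x_k-p\|^2+s_k^2\|g_k\|^2$.*

*Proof.* Put $p':=\Phi_{s_k}p$. Since $\varphi$ decreases along the flow, (2) gives
$$\|p'-x_k\|^2\le\|p-x_k\|^2-2s_k\big(\varphi(p')-\varphi(x_k)\big).$$
Add (3) with $y=p'$. ■

## 3 The procedures Reduce and Run

We now define the step sizes. Fix an integer $N\ge64$ and put

$$q:=1+\frac1N,\qquad M:=2^{N/3},\qquad\delta:=N^{-9},\qquad\sigma:=20N^3\delta.$$

Then

$$3N^2M^2<2^{N-1}\qquad\text{and}\qquad126\,\sigma N^4\le1.\tag{5}$$

Below, $x$ always denotes the current iterate and $g:=\nabla\varphi(x)$.

**Definition 3.1** The following two procedures call each other.

**Reduce**$(\alpha)$. While $\|g\|>q\alpha$, perform a *stage*:

1. Set $\beta:=\max\{\alpha,\|g\|/4\}$.
2. For $i=1,\dots,N$: if $\|g\|>q\beta$, execute Run$(\mu_i,\Gamma_i)$, where $\mu_i:=(1+i/N^2)\beta$ and $\Gamma_i:=Nq^i\beta$.

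**Run**$(\mu,\Gamma)$. Let $T$ and $S$ be the current duration and surplus of the block of all steps made since this run began, including those made in nested procedures.

1. Take a step of size $1/(M\Gamma)$.
2. While $S\ge\mu^2T^2$, perform a *round*: take a step of size $\delta^2T$, and then execute Reduce$(\Gamma)$.

This is the *plain* version. When $\min\varphi=0$, we also use a *safeguarded* version. In it, the size of the first step of a run is truncated at $\varphi(x)/\|g\|^2$, and a round begins only if, in addition, $\delta^2T\|g\|^2\le\varphi(x)$.

A *call* is an execution of Reduce, and *its runs* are those that it launches directly. The *own steps* of a run are those not made in nested calls. The parameters of a run satisfy

$$N\beta\le\Gamma\le3N\beta,\qquad\mu^2-\alpha^2\ge\frac{2\beta^2}{N^2},\qquad7\sigma\Gamma^2\le\frac{\beta^2}{2N^2}.\tag{6}$$

**Remark 3.2** (i) The step sizes depend on $\varphi$ only through the numbers $\varphi(x_k)$ and $\|g_k\|$.

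(ii) Every safeguarded step satisfies $s_k\|g_k\|^2\le\varphi(x_k)$. By (3), it does not increase the distance to any minimizer.

(iii) Informally, a run follows the gradient flow until the slope drops to about $\mu$. The next run corrects the remaining error and is much shorter. Since no run is shorter than its first step, a stage must soon reach a small gradient.

## 4 Basic properties of runs and calls

The estimates in this section do not involve the dimension. We work under the following hypothesis until the end of Part I.

**Assumption 4.1** *In the plain version, $K=\mathbb R^n$. In the safeguarded version, $K$ is a closed ball centered at a minimizer. There is $\alpha_0\ge1/M$ such that, for all $x\in K$ and $y\in\mathbf B(x,2/M)$,*
$$\|\nabla\varphi(x)\|\le M\qquad\text{and}\qquad\|\nabla\varphi(y)-\nabla\varphi(x)\|\le\delta\alpha_0.$$

In both versions, iterates that start in $K$ remain in $K$.

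**Definition 4.2** *Consider a call Reduce$(\alpha)$ starting at $z$, and put $r:=d_\alpha(z)$. The call is admissible if $\alpha\ge\alpha_0$, $z\in K$ and $r\le M$. It is regular if the following hold:*

(a) *it terminates after at most $N^2$ runs, necessarily with $\|g\|\le q\alpha$;*

(b) *each of its runs satisfies $S\ge\alpha^2T^2$;*

(c) *its duration is at most $N^2r/\alpha$, and all its iterates lie in $\mathbf B(z,6N^3r)$.*

**Lemma 4.3 (one run)** *Let $\alpha\ge\alpha_0$, and suppose that all admissible calls with parameter at least $N\alpha$ are regular. Consider a run Run$(\mu,\Gamma)$ of Reduce$(\alpha)$ which starts at $z\in K$, where $d_\alpha(z)\le M$ and $\mu\le\|\nabla\varphi(z)\|\le\Gamma$. Then the following hold:*

(i) *The calls that it makes are admissible. It terminates after at most $N^{19}$ own steps, with $\|g\|\le q\Gamma$.*

(ii) *A round beginning at a point $y$ and at time $T$ has duration at most $\sigma T$, and all its iterates lie in $\mathbf B(y,\sigma\Gamma T)$.*

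*Moreover, the final values $x,T,S$ satisfy:*

(iii) *All iterates of the run lie in $\mathbf B(z,2\Gamma T)$, and $S\ge(\mu^2-7\sigma\Gamma^2)T^2$.*

(iv) *There is $p\in\mathbf B(x,2\delta\Gamma T)$ with $\|\nabla\varphi(p)\|^2\le\mu^2+7\sigma\Gamma^2$.*

*Proof.* Put $\gamma:=\|\nabla\varphi(z)\|$ and $p(t):=\Phi_tz$. Then $\alpha_0\le\gamma\le\Gamma$ and $\|\nabla\varphi(p(t))\|\le\gamma$.

We begin with the first step. Let $s:=1/(M\Gamma)$. By Assumption 4.1,
$$\varphi(z)-\varphi\big(z-t\nabla\varphi(z)\big)\ge(1-\delta)\gamma^2t\qquad(0\le t\le2s).$$
If $\min\varphi=0$, then $t=2s$ gives $\varphi(z)\ge s\gamma^2$, so the step is not truncated. Taking $t=s$ bounds its surplus $S_1$. Since $p(t)\in\mathbf B(z,1/M)$ for $t\le s$, the new point $x$ satisfies

$$S_1\ge(1-2\delta)\gamma^2s^2,\qquad\|x-p(s)\|\le\delta\Gamma s,\qquad\|g\|\le q\Gamma.\tag{7}$$

(i) and (ii). Divide the run into *pieces*, each of which is either an own step or a run of one of the calls that it makes. We prove by induction that $\|g\|\le q\Gamma$ whenever the while condition is tested, and that

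$$\|x-p(T)\|^2\le2\delta^2\Gamma^2T^2\quad\text{at the end of every piece.}\tag{8}$$

Both statements hold after the first step by (7).

Suppose that a round begins at time $T$. Then $S\ge\mu^2T^2$, and Lemma 2.3(iv) gives $(\mu^2-\alpha^2)T^2\le d_\alpha(z)^2\le M^2$. By (6),

$$\Gamma T\le3N^2M.\tag{9}$$

The own step has size $s=\delta^2T$, and
$$s^2\|g\|^2\le4\delta^2\Gamma^2Ts\le2\delta^2\Gamma^2\big((T+s)^2-T^2\big).$$
By Lemma 2.4, this step preserves (8). Hence the new point $x'$ satisfies $d_\Gamma(x')\le2\delta\Gamma T\le M$.

The call Reduce$(\Gamma)$ is therefore admissible. It is regular because $\Gamma\ge N\alpha$. By Definition 4.2(b) and Lemma 2.3(iv), none of its runs increases the distance to the flow $p(\cdot)$, so (8) persists. The call ends with $\|g\|\le q\Gamma$, which completes the induction.

By Definition 4.2(c), the round has duration at most $(\delta^2+2N^2\delta)T$. Its iterates stay within $(2\delta^2+12N^3\delta)\Gamma T$ of its starting point. This proves (ii).

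Each round multiplies $T$ by at least $1+\delta^2\ge2^{\delta^2}$. If an $m$th round begins, then (9) and (5) give
$$2^{(m-1)\delta^2}\le3N^2M^2<2^{N-1}.$$
Thus $m+1\le N^{19}$, which proves (i).

(iii). The first assertion follows from $\|p(t)-z\|\le\Gamma t$, (8) and (ii). If the run has no rounds, the second follows from (7).

Otherwise, let the last round begin at $y$ with values $T'$ and $S'$, and let $s=\delta^2T'$. Its call has nonnegative surplus by Lemma 2.3(iii). By convexity and (ii),
$$\varphi(x)-\varphi(y)\le\|g\|\,\|x-y\|\le2\sigma\Gamma^2T'.$$
Hence (4) gives
$$S\ge S'+2(T'+s)\big(\varphi(y)-\varphi(x)\big)-4s^2\Gamma^2\ge(\mu^2-5\sigma\Gamma^2)T'^2.$$
Since $T'\le T\le(1+\sigma)T'$, we have $(1-2\sigma)T^2\le T'^2\le T^2$. The assertion follows because $\mu\le\Gamma$.

(iv). Suppose first that the safeguard stops the run. Then $\min\varphi=0$ and $\varphi(x)<4\delta^2\Gamma^2T$. A minimizer $p$ of $\varphi+\mu\|\cdot-x\|$ satisfies $\|\nabla\varphi(p)\|\le\mu$ and
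$$\|p-x\|\le\varphi(x)/\mu\le12N\delta^2\Gamma T\le2\delta\Gamma T.$$

Otherwise $S<\mu^2T^2$, and we take $p:=p(T)$. Put $e:=2\delta\Gamma T$. By (8) and convexity, if a piece begins or ends at a point $w$ at time $t$, then $\varphi(w)\ge\varphi(p(t))-\Gamma e$.

Let the $i$th piece occupy the time interval $I_i$, with duration $T_i$, surplus $S_i$ and endpoint $w_i$. We claim that

$$S_i+2T_i\varphi(w_i)\ge2\int_{I_i}\varphi(p(t))\,dt-2T_i\Gamma e-E_i,\tag{10}$$

where $E_i=2\delta\Gamma^2T_i^2$ for the first step, $E_i=s_k^2\|g_k\|^2$ for a later own step from $x_k$, and $E_i=0$ for a nested run.

For a later own step, the left side of (10) equals $2s_k\varphi(x_k)-E_i$. The claim then holds because $\varphi(p(\cdot))$ is nonincreasing. For every other piece, we have $S_i\ge\gamma^2T_i^2-E_i$ by (7) or Definition 4.2(b). The claim then follows from
$$2\int_{I_i}\varphi(p(t))\,dt\le2T_i\varphi\big(p(\max I_i)\big)+\gamma^2T_i^2.$$

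We have $\sum_iE_i\le4\delta\Gamma^2T^2$. Also $\varphi(x)\le\varphi(p(T))+2\Gamma e$, because $\|g\|\le2\Gamma$. Summing (10) and using (4) and Fact 2.1, we obtain
$$S\ge2\int_0^T\big(\varphi(p(t))-\varphi(p(T))\big)\,dt-16\delta\Gamma^2T^2\ge\big(\|\nabla\varphi(p(T))\|^2-16\delta\Gamma^2\big)T^2.$$
Since $S<\mu^2T^2$ and $16\delta\le7\sigma$, this proves (iv). ■

**Proposition 4.4** *Every admissible call is regular. All runs occurring in it, at any depth, satisfy the hypotheses of Lemma 4.3.*

*Proof.* A call with $\alpha\ge M$ makes no step and is regular. By induction on the least $l\ge0$ with $N^l\alpha\ge M$, we may assume the proposition for parameters at least $N\alpha$. Consider an admissible call Reduce$(\alpha)$, with $r$ as in Definition 4.2.

We check successively that each of its runs satisfies the hypotheses of Lemma 4.3. Every run starts with $\|g\|>q\beta\ge\mu_i$. The first run of a stage starts with $\|g\|\le4\beta\le\Gamma_1$. A later run starts with $\|g\|\le q\Gamma_{i-1}=\Gamma_i$ by Lemma 4.3(i). By Lemma 4.3(iii) and (6), each completed run satisfies
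$$S-\alpha^2T^2\ge\beta^2T^2/N^2.$$
Lemma 2.3(iv) now shows that $d_\alpha\le r\le M$ at the start of the next run. This completes the check and proves (b). The same inequality gives

$$\sum_{\text{runs}}\beta^2T^2\le N^2r^2.\tag{11}$$

Consider two consecutive runs of one stage, with durations $T_i$ and $T_{i+1}$. Let $p$ be the point supplied by Lemma 4.3(iv) for the first, and let $S_{i+1}$ be the surplus of the second. Since $\mu_{i+1}^2-\mu_i^2\ge2\beta^2/N^2$, Lemma 4.3(iii), (6) and Lemma 2.3(iv) give
$$\frac{\beta^2T_{i+1}^2}{N^2}\le S_{i+1}-\|\nabla\varphi(p)\|^2T_{i+1}^2\le(6\delta N\beta T_i)^2.$$
Thus $T_{i+1}\le T_i/2$.

By (11), $T_1\le NM/\beta$. Every run lasts at least $1/(3NM\beta)$ because of its first step. If the stage made $N$ runs, we would get $2^{N-1}\le3N^2M^2$, contrary to (5). Hence every stage ends with $\|g\|\le q\beta$.

A stage with $\beta=\alpha$ therefore ends the call, and every other stage at least halves $\|g\|$. There are at most $1+\log_2(M/\alpha)\le N$ stages, which proves (a).

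Finally, (11) and the Cauchy–Schwarz inequality give $\sum\beta T\le N^2r$. We have $\beta\ge\alpha$, and each run stays within $2\Gamma T\le6N\beta T$ of its starting point. This proves (c). The assertion about deeper runs follows from Lemma 4.3(i) and the induction hypothesis. ■

## 5 How deep can the recursion be?

So far the depth is bounded only in terms of $N$. We now bound it in terms of $n$, using an approximate form of a result of Rankin [19].

**Lemma 5.1** *If unit vectors $u_1,\dots,u_m\in\mathbb R^n$ satisfy $\langle u_i,u_j\rangle\le\eta:=1/(4n^2)$ for all $i\ne j$, then $m\le2n$.*

*Proof.* The Gram matrix $(a_{ij})$ has trace $m$ and rank at most $n$, so $\sum_{i,j}a_{ij}^2\ge m^2/n$. From $\|\sum_iu_i\|^2\ge0$ we get $\sum_{i\ne j}a_{ij}\ge-m$. For $i\ne j$, the inequality $(a_{ij}+1)(a_{ij}-\eta)\le0$ gives $a_{ij}^2\le\eta-(1-\eta)a_{ij}$. Therefore $m^2/n\le2m+\eta m^2$, and so $m\le8n^2/(4n-1)<2n+1$. ■

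**Theorem 5.2 (depth of the recursion)** *Let $N\ge\max\{64,8n^2\}$, and let Assumption 4.1 hold. In an admissible call, every chain of nested runs has length at most $4n+1$. Consequently, the call makes fewer than $N^{84n+22}$ steps.*

*Proof.* Let $\mathcal R_1,\dots,\mathcal R_D$ be runs such that $\mathcal R_{j+1}$ is a run of a call made by $\mathcal R_j$. Let $\mathcal R_j$ have parameters $\mu_j,\Gamma_j$ and starting point $z_j$. By construction, $\mu_{j+1}\ge\Gamma_j$ and $\Gamma_{j+1}\ge N\Gamma_j$.

For $j<D$, let $y_j$ and $T_j$ be the point and the time at which $\mathcal R_j$ begins the round containing $\mathcal R_{j+1}$. Put $v_j:=z_j-y_j$. The block from $z_j$ to $y_j$ has surplus at least $\mu_j^2T_j^2$, so Lemma 2.3(ii) gives

$$\|v_j\|\ge\mu_jT_j\ge\frac{\Gamma_jT_j}{3N}>0.\tag{12}$$

Let $j+2\le k<D$, and put $w:=z_j-y_k$. Both $z_k$ and $y_k$ are iterates of the round beginning at $y_j$. By Lemma 4.3(ii) and (12), they lie within $3N\sigma\|v_j\|\le N^{-4}\|v_j\|$ of $y_j$. Hence

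$$\|v_k\|\le2N^{-4}\|v_j\|,\qquad\|w-v_j\|\le N^{-4}\|v_j\|.\tag{13}$$

Since $\|\nabla\varphi(z_j)\|\le\Gamma_j$, convexity gives $\varphi(y_k)-\varphi(z_j)\ge-\Gamma_j\|w\|$. Apply Lemma 2.3(i) to the block from $z_k$ to $y_k$, with $y=z_j$. The surplus of this block is nonnegative, so
$$\|w\|^2-2T_k\Gamma_j\|w\|\le\|w-v_k\|^2.$$
Now $\mu_k\ge\Gamma_{k-1}\ge N\Gamma_j$, and so $T_k\Gamma_j\le\|v_k\|/N$ by (12). Expanding the square yields
$$\langle w,v_k\rangle\le\tfrac12\|v_k\|^2+\tfrac1N\|w\|\,\|v_k\|.$$
Together with (13), this gives
$$\frac{\langle v_j,v_k\rangle}{\|v_j\|\,\|v_k\|}\le2N^{-4}+\frac{1+N^{-4}}N\le\frac2N\le\frac1{4n^2}.$$
By Lemma 5.1, there are at most $2n$ odd indices $j<D$. Thus $D\le4n+1$.

The runs of one call make at most $N^2\cdot N^{19}$ own steps, and at most as many calls. The total number of steps is therefore at most $\sum_{d=1}^{4n+1}N^{21d}<N^{84n+22}$. ■

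# Part II. Consequences

## 6 Complexity of relaxed subgradient projectors

We now return to (1) and remove the need to know $N$. Let $f$ be convex and differentiable with $\operatorname{lev}_0f\ne\emptyset$, and put $\varphi:=(f_+)^2$. Then $\varphi$ is convex, $\min\varphi=0$ and $\nabla\varphi=2f_+\nabla f$; compare [4, Example 3.12].

When $f(x_k)>0$, a step of size $s_k$ for $\varphi$ is exactly (1) with $\lambda_k=2s_k\|\nabla f(x_k)\|^2$. The safeguard $s_k\|\nabla\varphi(x_k)\|^2\le\varphi(x_k)$ says that $\lambda_k\le1/2$.

**Definition 6.1 (the relaxation rule)** *For $N=64,65,\dots$ and, for each $N$, for $j=1,\dots,N$, execute the safeguarded Reduce$(2^{-j})$ for $\varphi=(f_+)^2$, starting from the current iterate. Abandon such a call once it has made $N^{84n+22}$ steps. If an iterate lies in $\operatorname{lev}_0f$, keep the sequence constant from then on.*

We shall use the following choice of parameters. Given $H\ge2$ and $\nu\in(0,1]$, put

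$$N:=\big\lceil(72\,n\,\nu^{-1}\log_2H)^2\big\rceil,\qquad j:=\lceil3\log_2H\rceil,\qquad\alpha_0:=2^{-j}.\tag{14}$$

Then $N\ge\max\{64,8n^2,j\}$ and $H^{-4}\le\alpha_0\le H^{-3}$. Since $\log_2N\le2\sqrt N$,
$$\nu N/3\ge24\sqrt N\log_2H\ge1+9\log_2N+5\log_2H.$$
Hence

$$M\ge M^\nu\ge2N^9H^5,\qquad\alpha_0\ge1/M,\qquad H(2/M)^\nu\le\delta\alpha_0.\tag{15}$$

**Theorem 6.2 (main result)** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $C:=\operatorname{lev}_0f\ne\emptyset$. Let $x_0\in\mathbb R^n$ and $R:=d_C(x_0)$. Suppose that there are $L>0$ and $\nu\in(0,1]$ such that, for all $x,y\in\mathbf B(P_Cx_0,R+1)$,*
$$\|\nabla f(x)\|\le L,\qquad\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu.$$
*Then the sequence of Definition 6.1 has the following properties:*

(i) *It satisfies (1) with $\lambda_k\in(0,1/2]$. Each $\lambda_k$ is determined by $n$ and the numbers $f(x_i)$, $\|\nabla f(x_i)\|$ with $i\le k$.*

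(ii) *For every $\varepsilon>0$, we have $f(x_k)\le\varepsilon$ for some*
$$k\le\Big(\frac{2n}{\nu}\log_2\big(2+L+R+\varepsilon^{-1}\big)\Big)^{cn}.$$

(iii) *It is Fejér monotone with respect to $C$ and converges to a point of $C$.*

*Proof.* (i). This follows from Remark 3.2 and the discussion above.

(ii). We may assume that no iterate under consideration lies in $C$. Put $\bar x:=P_Cx_0$. On $\mathbf B(\bar x,R+1)$ we have $f_+\le L(R+1)$. Therefore, on this ball,
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le2L^2(R+1)\|x-y\|^\nu+2L^2\|x-y\|\le6L^2(R+1)\|x-y\|^\nu.$$
Let $H:=(2+L+R+\varepsilon^{-1})^6$. Then $H$ bounds this Hölder constant, as well as $R$ and $\varepsilon^{-2}$. Choose $N,j,\alpha_0$ by (14).

By Remark 3.2(ii), all iterates lie in $K:=\mathbf B(\bar x,R)$, including those of abandoned calls. Since $\nabla\varphi(\bar x)=0$, we have $\|\nabla\varphi\|\le H^2$ on $K$. By (15), Assumption 4.1 holds. Also $d_{\alpha_0}\le R\le M$ on $K$.

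The call indexed by $(N,j)$ is thus admissible, and by Theorem 5.2 it is not abandoned. It ends at a point $x_k$ with
$$\varphi(x_k)\le\langle\nabla\varphi(x_k),x_k-\bar x\rangle\le2\alpha_0R\le H^{-1}\le\varepsilon^2.$$
At most $N^2$ outermost calls have been made by then. Hence $k\le N^{84n+24}$, which gives the stated bound.

(iii). Fejér monotonicity is Remark 3.2(ii). By (ii) and boundedness, the sequence has a cluster point in $C$. A Fejér monotone sequence converges to any such cluster point. ■

**Corollary 6.3** *In the setting of Theorem 6.2, there are $A,b>0$ such that, for all $k$,*
$$\min_{i\le k}f(x_i)\le A\exp\big(-b\,k^{1/(cn)}\big).$$
*Suppose in addition that $d_C\le\kappa f_+^\theta$ on $\mathbf B(P_Cx_0,R)$ for some $\kappa,\theta>0$. Then a bound of the same form, with the same power of $k$, holds for $\|x_k-\lim_ix_i\|$.*

*Proof.* Solve the bound in Theorem 6.2(ii) for $\varepsilon$. For the second assertion, Fejér monotonicity gives $\|x_k-\lim_ix_i\|\le2d_C(x_k)=2\min_{i\le k}d_C(x_i)$. ■

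**Remark 6.4** By the Łojasiewicz inequality [5, Theorem 6.4], the additional hypothesis holds when $f$ is also semialgebraic or real analytic. In particular, for every convex polynomial with nonempty zero level set, the iterates themselves converge faster than every negative power of $k$, however degenerate the solution is.

The next result concerns the extrapolated parallel projection method of Pierra [17]; see also Combettes [7]. The sets need not be smooth, and their intersection need not be regular.

**Corollary 6.5 (convex feasibility)** *Let $C_1,\dots,C_m\subseteq\mathbb R^n$ be closed and convex, with nonempty intersection $C$, and let $R:=d_C(x_0)$. Definition 6.1, applied to $f:=\frac1{2m}\sum_id_{C_i}^2$, produces $t_k>0$ such that the sequence*
$$x_{k+1}=x_k+t_k\Big(\frac1m\sum_{i=1}^mP_{C_i}x_k-x_k\Big)$$
*converges to a point of $C$. For every $\varepsilon>0$, we have $\max_id_{C_i}(x_k)\le\varepsilon$ for some*
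$$k\le\big(2n\log_2(2+m+R+\varepsilon^{-1})\big)^{cn}.$$

*Proof.* The gradient $\nabla f=\operatorname{Id}-\frac1m\sum_iP_{C_i}$ is $1$-Lipschitz and vanishes on $C=\operatorname{lev}_0f$; see [3, Chapter 12]. Apply Theorem 6.2 with $\nu=1$, $L=R+1$ and accuracy $\varepsilon^2/(2m)$. ■

## 7 Unknown optimal values and Moreau envelopes

The plain version does not use the optimal value. We now show that it has the same complexity when a rough upper bound on the data is available.

**Theorem 7.1 (gradient descent)** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $\bar x$ be a minimizer with $\|x_0-\bar x\|\le R$. Let $\varepsilon>0$ and $H\ge\max\{2,L,R,\varepsilon^{-1}\}$, and choose $N,\alpha_0$ by (14) with $\nu=1$. Then the plain Reduce$(\alpha_0)$, applied to $f$ from $x_0$, stops after at most $(2n\log_2H)^{cn}$ gradient steps. Its last iterate $x$ satisfies*
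$$f(x)-\min f\le\varepsilon\qquad\text{and}\qquad\|\nabla f(x)\|\le\varepsilon.$$

*Proof.* Put $\varphi(x):=\inf_y\{f(y)+M\|x-y\|\}$. Its conjugate is the sum of $f^*$ and the indicator function of $\mathbf B(0,M)$. This conjugate is $1/L$-strongly convex, so $\nabla\varphi$ is $L$-Lipschitz [3, Theorem 18.15]. Moreover, $\|\nabla\varphi\|\le M$.

We have $\varphi\le f$, with equality wherever $\|\nabla f\|\le M$. At such points the two gradients agree as well. In particular, $\bar x$ minimizes $\varphi$.

By (15), Assumption 4.1 holds for $\varphi$, and the call Reduce$(\alpha_0)$ for $\varphi$ is admissible. By Proposition 4.4, its iterates lie in $\mathbf B(x_0,6N^3R)$. On that ball, $\|\nabla f\|\le7N^3H^2\le M$. The calls for $\varphi$ and for $f$ therefore produce the same iterates, and Theorem 5.2 bounds their number.

The call has nonnegative surplus by Lemma 2.3(iii). Thus $\|x-\bar x\|\le R$ by Lemma 2.3(i). Finally, $\|\nabla f(x)\|\le2H^{-3}\le\varepsilon$ and $f(x)-\min f\le2H^{-3}R\le\varepsilon$. ■

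Moreau envelopes, whose subgradient projectors are studied in [4, Section 7], extend this to nonsmooth functions for which the proximal mapping is available.

**Corollary 7.2 (relaxed proximal points)** *Let $h:\mathbb R^n\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, with a minimizer in $\mathbf B(x_0,R)$. Let $\varepsilon>0$ and $H\ge\max\{2,R,\varepsilon^{-1}\}$. The procedure of Theorem 7.1, applied to the Moreau envelope of $h$, generates an iteration*
$$x_{k+1}=x_k+s_k(\operatorname{prox}_hx_k-x_k)$$
*with $h(\operatorname{prox}_hx_k)-\min h\le\varepsilon$ for some $k\le(2n\log_2H)^{cn}$.*

*Proof.* The envelope $f(x):=\min_y\{h(y)+\frac12\|x-y\|^2\}$ has the $1$-Lipschitz gradient $\operatorname{Id}-\operatorname{prox}_h$. It has the same minimum and minimizers as $h$, and $h\circ\operatorname{prox}_h\le f$; see [3, Chapter 12]. Apply Theorem 7.1. ■

## 8 Are the assumptions needed?

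The following example shows that Theorem 6.2 fails for nonsmooth convex functions, even if the relaxation parameters are chosen with full knowledge of $f$.

**Example 8.1** Let $0<\varepsilon<1$ and $f(\xi,\zeta):=|\xi|+\varepsilon\zeta$ on $\mathbb R^2$. Select the subgradient $(1,\varepsilon)$ when $\xi\ge0$ and $(-1,\varepsilon)$ otherwise. The point $x_0:=(0,1)$ lies within distance $1$ of $\operatorname{lev}_0f$. For every choice of $\lambda_k\in[0,2]$, the relaxed subgradient projections satisfy $f(x_k)\ge\varepsilon/2$ whenever $k\le1/(2\varepsilon)$.

*Proof.* Write $x_k=(\xi_k,\zeta_k)$ and $t_k:=\lambda_kf_+(x_k)/(1+\varepsilon^2)$. Then
$$|\xi_{k+1}|=\big||\xi_k|-t_k\big|,\qquad\zeta_{k+1}=\zeta_k-\varepsilon t_k.$$
Since $\zeta_k\le1$, we have $0\le t_k\le2(|\xi_k|+\varepsilon)$. By induction, $|\xi_k|\le2\varepsilon k$ and $t_k\le2\varepsilon(2k+1)$. Thus $\zeta_k\ge1-2\varepsilon^2k^2\ge1/2$ for $k\le1/(2\varepsilon)$. ■

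**Remark 8.2** Some dependence on $n$ is unavoidable. For $k\le(n-1)/2$, any method that moves in the span of its gradients has worst-case error at least of order $LR^2/k^2$ [16, Theorem 2.1.7]. We have not tried to optimize the constant $c$. We do not know whether some relaxation rule achieves a bound that is polynomial in both $n$ and $\log(1/\varepsilon)$.
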